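\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,thm-restate}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}^{\mathrm{DCL}}}

\title{Neural Collapse Without Labels:\\ Contrastive Learning as Supervised Learning Subject to Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-supervised contrastive loss is close in value to a supervised one. This does not explain why its minimizers are organized by class: when different images share no augmentations, permuting the embeddings leaves the loss unchanged. We determine what happens when that symmetry is broken by an arbitrarily small amount. We study the decoupled contrastive loss itself, at any fixed temperature and embedding dimension, as the dataset grows.

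For an arbitrary graph of rare overlaps between views, we bound the nearest-neighbor error of minimizers by a quantity that does not depend on how rare the overlaps are. If the overlaps follow a block model, a linear probe has vanishing error, in every dimension $d\ge2$ and for any number and sizes of classes. For $C$ classes and $d\ge\max\{3,C-1\}$, the minimizers converge, as the overlap vanishes, to the solutions of a supervised problem constrained to have uniform features. In the symmetric case the solution is unique up to isometry: the classes fill the cones of a regular simplex. The class means then form a simplex equiangular tight frame and nearest-class-center classification is exact, although the classes do not collapse. For large $C$, their normalized variance is asymptotic to $d/(4\log C)$, while its directional counterpart is asymptotic to $1/(8\log C)$. Finally, in a high-dimensional mixture model with no overlap at all, vanishing weight decay yields an encoder that has the optimal supervised geometry on unseen data.
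\end{abstract}

\section{Introduction}

Self-supervised contrastive learning (CL) trains an encoder to recognize two views of one image among views of other images~\cite{simclr,dcl}. No labels enter the loss, yet the features support accurate linear and few-shot classification.

Luthra, Yang and Galanti~\cite{lyg} proposed an explanation. They proved that the decoupled contrastive loss (DCL) is within $O(1/C)$ of a negatives-only supervised contrastive loss (NSCL) for $C$ balanced classes. They also proved that NSCL minimizers exhibit neural collapse~\cite{papyan}. For DCL their experiments show something weaker. The class-distance-normalized variance (CDNV) falls only modestly, but the variance along lines between class means, the directional CDNV, becomes small. They asked whether minimizing the self-supervised loss produces such clustering, and how the minimizers of the two losses are related.

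A comparison of loss values cannot settle this, since it holds equally for random labels. If different images have disjoint sets of views and the encoder is unrestricted, some minimizers carry no class information~\cite{saunshi,chaos}. Overlap between views, or a preference of the encoder, must break the tie. Either effect may be very weak, which leads to our question:

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!10!black,arc=1pt]
\centering\textbf{\em Which representation does the contrastive loss select\\ when the signal about the classes is arbitrarily weak?}
\end{tcolorbox}

{\bf Contributions.\enspace} We find that the loss first spreads the embeddings uniformly over the sphere. The weak signal then decides which image goes where. Permuting the embeddings does not affect uniformity, so the strength of the signal plays no role in this second step.

\begin{itemize}[leftmargin=12pt]
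\item {\bf Rare overlaps separate the classes.} Thm.~\ref{thm:nn} bounds the nearest-neighbor error for an arbitrary overlap graph. Thm.~\ref{thm:linear} gives exact linear separability for block models, from vanishing overlap up to a constant overlap rate.
\item {\bf A duality between minimizers.} Thm.~\ref{thm:simplex} shows that, in the limit of weak overlap, DCL solves a supervised problem over uniform representations. In the symmetric case this identifies the entire joint law of embeddings and labels. Its class means are those of an NSCL minimizer, up to scale. Thms.~\ref{thm:nn}--\ref{thm:simplex} require optimality only within a ball of fixed radius.
\item {\bf Directional collapse and few-shot error.} Prop.~\ref{prop:geometry} computes both variances for this law and gives a $C$-way few-shot bound with no factor of $C$.
\item {\bf Weight decay can replace overlap.} In the mixture model of Thm.~\ref{thm:decay}, the self-supervised encoder has the geometry of an NSCL minimizer on test data.
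\end{itemize}

\section{Related Work}

{\bf Theoretical analyses of CL.\enspace} Wang and Isola~\cite{wangisola} decomposed the contrastive loss into alignment and uniformity and showed that the uniform law minimizes the second term. This describes the embeddings without their labels. When the two views are independent given the class, there are downstream guarantees~\cite{arora}, and each class collapses to a point at the optimum~\cite{awasthi}. With disjoint views no such guarantee holds~\cite{saunshi,chaos}. We study the immediate neighborhood of this second regime.

General augmentation graphs are understood for quadratic surrogates, whose optima are eigenfunctions. These include the spectral contrastive loss~\cite{haochen} and the whitening objective, for which Luthra et al.~\cite{survive} compute the directional CDNV from the spectrum. For InfoNCE, Parulekar et al.~\cite{parulekar} prove cluster preservation within a restricted class of encoders, and Calder and Lee~\cite{calder} study how separability emerges during training. Other successors of~\cite{lyg} couple CL and NSCL over a finite training horizon~\cite{alignment}, or bound few-shot error in terms of a given directional CDNV~\cite{directional}. We derive the class geometry from the exponential loss, with no whitening constraint.

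{\bf Neural collapse and optimal partitions.\enspace} Neural collapse~\cite{papyan} has four parts. Within-class variance vanishes (NC1), class means form a simplex equiangular tight frame, or ETF (NC2), classifier weights align with the means (NC3), and classification reduces to the nearest class center (NC4). Our limit satisfies NC2--NC4 and violates NC1.

Matching images to fixed uniform targets is the idea behind the algorithm of Bojanowski and Joulin~\cite{nat}. That least-squares assignments have polyhedral cells is classical~\cite{aha}. To identify the best assignment we use a concavity theorem and a first-moment inequality from recent work on the spherical multi-bubble problem~\cite{bubbleA,bubbleB}. These two results are stated as Fact~\ref{fact:bubble} and are not ours. The Gaussian first-moment problem appears in~\cite{heilman}.

\section{Theoretical Analysis}

{\bf Setup.\enspace} There are $N$ images with hidden labels $y_i\in[C]$, where $C\ge2$. Class $c$ contains a fraction $p_c\ge p_{\min}>0$ of them. Image $i$ has $K$ views $x_i^1,\dots,x_i^K$, and all $NK$ views are distinct. As in the unconstrained features model used in~\cite{lyg}, an encoder $f$ is any map from the views to the unit sphere $\Sp$, with $d\ge2$. Let $\sigma$ be the uniform law on $\Sp$.

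Overlap is described by a rate $\eps\in(0,1)$ and a symmetric doubly stochastic $N\times N$ matrix $W$. The augmentation distribution $\mathcal A_i$ returns a uniformly chosen view of image $i$ with probability $1-\eps$. With probability $\eps W_{ij}$ it instead returns a uniformly chosen view of image $j$. At inverse temperature $\beta>0$, the loss is
\begin{equation}\label{eq:loss}
\LL(f)=\frac1N\sum_{i=1}^N\E_{x,x'\sim\mathcal A_i}\Big[-\beta\langle f(x),f(x')\rangle+\log\sum_{j\ne i}\E_{x''\sim\mathcal A_j}\,e^{\beta\langle f(x),f(x'')\rangle}\Big],
\end{equation}
with $x,x'$ independent. For $\eps=0$ and $\beta=1$ this is the loss of~\cite{lyg}, up to an additive constant.

We let $N\to\infty$ with $C,p,K,d,\beta$ fixed. Both $W$ and $\eps=\eps_N>0$ may vary with $N$, and $\eps_N\to\eps_\infty\in[0,1)$. When $\eps_\infty=0$, the convergence may be arbitrarily fast.

Fix $r>0$. A sequence $(f_N)$ is {\em $r$-locally optimal} if $\LL(f_N)\le\LL(f)+o(\eps_N)$ uniformly over all $f$ with
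\[
\frac1{NK}\sum_{i,l}\|f(x_i^l)-f_N(x_i^l)\|^2\le r^2 .
\]
Global minimizers have this property for every $r$. A {\em limit law} $\rho$ is a weak subsequential limit of the empirical distributions of the pairs $(f_N(x_i^l),y_i)$. Limit laws exist by compactness. For $(z,y)\sim\rho$, let $\mu_c=\E[z\mid y=c]$, and let $M\in\R^{C\times d}$ have rows $m_c=p_c\mu_c$.

If $\eps$ is exactly zero, a random permutation of a minimizer is again a minimizer, and its limit law makes $z$ and $y$ independent. All results below should be compared with this baseline.

\subsection{Rare Overlaps Separate the Classes}

Let $y'$ be a conditionally independent copy of $y$ given $z$, and put $\mathrm{err}^{\mathrm{NN}}(\rho)=\Pr(y\ne y')$. This is the large-sample error of the nearest-neighbor rule~\cite{cover}, and it is at least the Bayes error. Since the limit $N\to\infty$ is taken first, memorizing individual images does not reduce it.

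Write $1=\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $W$, and define
\[
\alpha=\limsup_N\frac1N\sum_{i,j:\,y_i\ne y_j}W_{ij},
\qquad
\Lambda=\limsup_N\Big[\frac1d\sum_{k=2}^{d+1}\lambda_k+\max\{0,-\lambda_N\}\Big].
\]

\begin{restatable}{theorem}{thmNN}\label{thm:nn}
Let $\eps_\infty=0$, let the matrices $W$ be arbitrary, and let $(f_N)$ be $r$-locally optimal with $r^2>2/d$. Every limit law $\rho$ has $z\sim\sigma$ and satisfies
\[
\mathrm{err}^{\mathrm{NN}}(\rho)\le\sqrt{2\pi\alpha}+\sqrt{2\pi\Lambda}.
\]
\end{restatable}

Here $\alpha$ is the fraction of overlaps that cross classes. The term $\Lambda$ is small when the overlaps are diffuse. For example, $\Lambda\le\limsup\tr(W)/d$ if $W\succeq0$. Some such term is necessary, because $W=I$ has $\alpha=0$ and amounts to no overlap. The bound involves neither the temperature nor the overlap rate, and the classes need not be connected.

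\subsection{Characterizing Linear Separability}

We say that $W$ follows a {\em block model} if there is a positive definite matrix $A\in\R^{C\times C}$, with nonnegative entries and $Ap=\one$, such that
\begin{equation}\label{eq:block}
\frac1N\max_{u\in[-1,1]^N}\|(W-\overline W)u\|_1\to0,
\qquad \overline W_{ij}=A_{y_iy_j}/N .
\end{equation}
The basic example is
\[
A_\theta=\theta\diag(p)^{-1}+(1-\theta)\one\one^\top,\qquad 0<\theta\le1 .
\]
Under $A_\theta$, a fraction $\theta$ of the overlaps is directed within the class and the rest ignore the labels.

Condition~\eqref{eq:block} concerns only the rare overlaps, and only in aggregate. Positive pairs remain far from independent given the class. The condition follows from $\|W-\overline W\|_{\mathrm{op}}\to0$, so it allows a random regular graph inside each class whose degree grows arbitrarily slowly. It is unaffected by changing $o(N)$ rows of $W$.

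\begin{restatable}{theorem}{thmLinear}\label{thm:linear}
There is a constant $\eps_0=\eps_0(\beta,d,p_{\min})>0$, satisfying
\[
\eps_0\ge\frac14\Big(1-\frac{\log(1/p_{\min})}{\beta}-\frac{\beta}{2d}\Big),
\]
with the following property. Let $W$ follow a block model, let $0\le\eps_\infty<\eps_0$, and let $(f_N)$ be $r$-locally optimal for some $r>0$. For every limit law there are $v_c\in\R^d$ and $b_c\in\R$ such that, almost surely,
\begin{equation}\label{eq:separate}
\langle v_y,z\rangle+b_y>\langle v_c,z\rangle+b_c\quad\text{for all }c\ne y .
\end{equation}
Hence the error of the best linear probe on the embeddings $f_N(x_i^l)$ tends to zero. If $A=A_\theta$, one can take $v_c=\mu_c$. For $\eps_0\le\eps_\infty<1$, \eqref{eq:separate} still holds for every limit law in which no class is a point mass.
\end{restatable}

There is no requirement that $d\ge C-1$. For temperature $0.1$, dimension $128$ and $100$ balanced classes, the first statement covers every overlap rate up to $1/8$.

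\subsection{Self-Supervised vs.\ Supervised Minimizers}

For $d\ge C-1$, choose $w_1,\dots,w_C\in\R^d$ with $\langle w_c,w_{c'}\rangle=\one\{c=c'\}-1/C$. These are the vertices of a regular simplex. The {\em simplex law} is the joint law of
\[
z\sim\sigma,\qquad y=\arg\max_c\langle w_c,z\rangle .
\]

\begin{restatable}{theorem}{thmSimplex}\label{thm:simplex}
Let $d\ge\max\{3,C-1\}$ and $\eps_\infty=0$. Let $W$ follow a block model, and let $(f_N)$ be $r$-locally optimal for some $r>0$.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item {\bf Augmentation collapse:} $\frac1{NK^2}\sum_{i,l,l'}\|f_N(x_i^l)-f_N(x_i^{l'})\|^2\to0$.
\item {\bf Supervised optimality:} every limit law maximizes $\tr(M^\top AM)$ among all joint laws with $z\sim\sigma$ and $y\sim p$. For $A=A_\theta$, it therefore minimizes the within-class variance $\E\|z-\mu_y\|^2$ among them.
\item {\bf Simplex structure:} if the classes are balanced and $A=A_\theta$, every limit law is the simplex law, up to an orthogonal map. In particular, the class means form a simplex ETF, and the nearest-class-center error of $f_N$ tends to zero.
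\end{enumerate}
\end{restatable}

Part 2 says that a learner who knew all the labels, and had to keep the features uniform, could not cluster the classes more tightly. The law in Part 3 depends on neither $\beta$ nor $\theta$. An NSCL minimizer sends class $c$ to the single point $w_c/\|w_c\|$~\cite[Thm.~2]{lyg}. DCL spreads the class evenly over the Voronoi cell of that same point.

\subsection{Directional Collapse and Few-Shot Learning}

Following~\cite{lyg}, define the CDNV and the directional CDNV of classes $1$ and $2$ by
\[
V_f=\frac{\E[\|z-\mu_1\|^2\mid y=1]}{\|\mu_1-\mu_2\|^2},
\qquad
\tilde V_f=\frac{\Var(\langle z,\mu_1-\mu_2\rangle\mid y=1)}{\|\mu_1-\mu_2\|^4}.
\]
For the simplex law they are the same for all pairs of classes. Let $G_*$ be the maximum of $C$ independent standard Gaussians. Put $a=\E G_*$ and $\bar a=Ca/(C-1)$. Let $r_d$ be the expected norm of a standard Gaussian vector in $\R^d$, so that $d-1\le r_d^2\le d$.

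\begin{restatable}{proposition}{propGeometry}\label{prop:geometry}
The simplex law has $\mu_c=(\bar a/r_d)w_c$ and
\[
V_f=\frac{r_d^2}{2\bar a^2}-\frac{C-1}{2C},
\qquad
\tilde V_f=\frac{r_d^2}{d}\cdot\frac{C\,\E G_*^2+C-2}{4(C-1)\bar a^2}-\frac14 .
\]
As $C\to\infty$, uniformly in $d\ge C-1$,
\[
V_f\sim\frac d{4\log C},\qquad \tilde V_f\sim\frac1{8\log C}.
\]
If $\widehat\mu_c$ is the mean of $m$ independent samples from class $c$, the $C$-way classifier $\arg\max_c\langle\widehat\mu_c,z\rangle$ has expected error at most $7\sqrt{d/m}$.
\end{restatable}

In the setting of Thm.~\ref{thm:simplex}(3), the two variances of $f_N$ converge to these values. Adding classes thus drives the directional CDNV to zero while the CDNV diverges. For $d=128$ and $C=100$, the formulas give $V_f\approx9.4$ and $\tilde V_f\approx0.04$. The few-shot bounds of~\cite{lyg,directional} contain a term of order $C\tilde V_f$, so on this law they become vacuous for large $C$.

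\subsection{Weight Decay in Place of Overlap}

Now set $\eps=0$, so that no two images share a view. Let the classes be balanced, and suppose that
\begin{equation}\label{eq:mixture}
x_i^l=\frac{s}{\sqrt N}\,u_{y_i}+\xi_i+\zeta_i^l\in\R^D .
\end{equation}
Here $s>0$ is fixed, the $u_c$ are orthonormal, and all $\xi_i,\zeta_i^l$ are independent $\mathcal N(0,I/D)$ vectors. The class accounts for a vanishing fraction of the norm of each view. We use a linear encoder $f_\Theta(x)=\Theta x$, and fix its scale by requiring $\|\Theta x_i^l\|=1$ on the training views.

\begin{restatable}{theorem}{thmDecay}\label{thm:decay}
Let $d\ge\max\{3,C-1\}$, $N/D\to0$ and $0<\omega_N\to0$. Let $\Theta$ minimize $\LL(f_\Theta)+\frac{\omega_N}{NK}\|\Theta\|_F^2$ under the scale constraint. If $x,x'$ are views of fresh images from~\eqref{eq:mixture} with labels $c,c'$, then, in probability,
\[
\frac{\langle\Theta x,\Theta x'\rangle}{\|\Theta x\|\,\|\Theta x'\|}\longrightarrow
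\begin{cases}1,&c=c',\\ -\frac1{C-1},&c\ne c'.\end{cases}
\]
\end{restatable}

These are exactly the similarities of a global minimizer of NSCL.

\section{Discussion, Limitations, and Future Work}

Our results answer the questions of~\cite{lyg} about minimizers in the regime of weak class signal. In the symmetric model, DCL and NSCL agree on the directions of the class means and on the decision regions. They differ in within-class spread, and the spread forced by uniformity is largely orthogonal to any given decision axis.

The theorems are asymptotic in $N$ and give no rates. They concern the full-batch loss and optimality within a ball of fixed radius. They do not show that gradient descent reaches such a point. Linear separability is proved for the blocks of a block model, so a class made of several blocks is a union of cells and may need a nonlinear probe. The simplex law is obtained only as the overlap vanishes, and Thm.~\ref{thm:decay} uses a simple data model. We ran no experiments. It remains open whether the class means form an exact ETF at every overlap rate in the symmetric model, and whether the implicit bias of deep networks selects the same law.

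\appendix

\section{Optimality Conditions}\label{app:conditions}

{\bf Decomposing the loss.\enspace} Let $\kappa=\int e^{\beta z_1}d\sigma$ and $k(z,z')=e^{\beta\langle z,z'\rangle}/\kappa$. Comparing even moments with those of a Gaussian gives $\kappa\le e^{\beta^2/(2d)}$. For a probability measure $\nu$ on $\Sp$, define
\[
h_\nu(z)=\int k(z,z')\,d\nu(z'),\qquad U(\nu)=\int\log h_\nu\,d\nu,\qquad
\psi_\nu(z)=\log h_\nu(z)+\int\frac{k(z,z')}{h_\nu(z')}\,d\nu(z').
\]
The functional $U$ is weakly continuous, and its derivative in the direction $\nu'-\nu$ is $\int\psi_\nu\,d(\nu'-\nu)$. The function $\psi_\nu$ is smooth, and $\int\psi_\nu\,d\nu=U(\nu)+1$.

For an encoder $f$, let $\nu_f$ be the empirical law of its $NK$ embeddings. Let $Z\in\R^{N\times d}$ have rows $\bar z_i=\frac1K\sum_lf(x_i^l)$. Write $\langle X,Y\rangle_N=\tr(X^\top Y)/N$, with norm $\|\cdot\|_N$. The first term of~\eqref{eq:loss} equals $-\beta\|(1-\eps)Z+\eps WZ\|_N^2$.

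Since $W$ is doubly stochastic, $\frac1N\sum_j\mathcal A_j$ is uniform on the views. With $h_i(z)=\E_{x\sim\mathcal A_i}k(z,f(x))$, the second term of~\eqref{eq:loss} is therefore $\log(N\kappa)+U(\nu_f)+R_\eps(f)$, where
\[
R_\eps(f)=\frac1N\sum_i\E_{x\sim\mathcal A_i}\log\Big(1-\frac{h_i(f(x))}{Nh_{\nu_f}(f(x))}\Big).
\]
We have $e^{-2\beta}\le k\le e^{2\beta}$, and $\mathcal A_i$ is affine in $\eps$. Thus $R_0=O(1/N)$ and $R_\eps-R_0=O(\eps/N)$, uniformly in $f$ and $W$. It follows that
\begin{equation}\label{eq:decomposition}
\begin{aligned}
\LL(f)&=\log(N\kappa)+H(f)-\beta\eps\big[2(1-\eps)\langle Z,WZ\rangle_N+\eps\|WZ\|_N^2+O(1/N)\big],\\
H(f)&=U(\nu_f)-\beta(1-\eps)^2\|Z\|_N^2+R_0(f).
\end{aligned}
\end{equation}
The term $H$ is {\em exactly} invariant under permuting the $K$-tuples of embeddings among the images.

In a block model, let $M_f$ have rows $\frac1N\sum_{y_i=c}\bar z_i$. Apply~\eqref{eq:block} to each column of $Z$, and note that the rows of $Z$, $WZ$ and $\overline WZ$ have norm at most one. The bracket in~\eqref{eq:decomposition} then equals $Q(M_f)+o(1)$ uniformly in $f$, where
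\[
Q(M)=\tr(M^\top BM),\qquad B=2(1-\eps_\infty)A+\eps_\infty A\diag(p)A\succ0 .
\]
For a limit law, let $v_c$ be the rows of $BM$. The entries of $B$ are nonnegative and $Bp=(2-\eps_\infty)\one$, so $\|v_c\|\le2$.

The first claim below is due to Wang and Isola~\cite{wangisola}. Our proof also gives the second, which lets us treat local minimizers.

\begin{lemma}\label{lem:uniform}
We have $U(\nu)\ge0$, with equality only for $\nu=\sigma$. Moreover, $\int\psi_\nu\,d\sigma\le1$.
\end{lemma}

\begin{proof}
Write $h=h_\nu$, $d\eta=d\nu/h$ and $w=\int d\eta$. Expanding the exponential shows that $\iint k\,d\xi\,d\xi\ge0$ for every signed measure $\xi$. Equality requires all moments of $\xi$ to vanish, and hence $\xi=0$. Taking $\xi=\eta-w\sigma$ and using $h_\sigma=1$ gives the first inequality in
\[
w^2\le\iint k\,d\eta\,d\eta\le\iint k(z,z')\,\frac{h(z)^{-2}+h(z')^{-2}}2\,d\nu\,d\nu=w .
\]
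So $w\le1$, and Jensen's inequality gives $U(\nu)\ge-\log w\ge0$. If $U(\nu)=0$, then $h=1$ holds $\nu$-almost surely. In that case $\iint k\,d(\nu-\sigma)\,d(\nu-\sigma)=\int h\,d\nu-1=0$, so $\nu=\sigma$. Finally,
\[
\int\psi_\nu\,d\sigma=\int\log h\,d\sigma+w\le\log\int h\,d\sigma+1=1.\qedhere
\]
\end{proof}

From now on, fix an $r$-locally optimal sequence and a limit law $\rho$, and let $\nu$ be the law of $z$. We pass to subsequences without changing notation. For another joint law $\rho'$, we write $M'$ for its moment matrix.

\begin{lemma}\label{lem:first}
Suppose that $\eps_\infty=0$ or that $W$ follows a block model. Put $\Psi_c(z)=\psi_\nu(z)-2\beta\eps_\infty\langle v_c,z\rangle$, omitting the last term if $\eps_\infty=0$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|Z\|_N\to1$, and $z$ minimizes $\Psi_y$ over $\Sp$ almost surely.
\item $\psi_\nu(z)\le1+4\beta\eps_\infty$ almost surely. Hence $U(\nu)\le4\beta\eps_\infty$, and $\nu=\sigma$ if $\eps_\infty=0$.
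\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the empirical laws of $(f_N(x_i^1),\dots,f_N(x_i^K),y_i)$ converge to a law $\tilde\rho$ of $(z^1,\dots,z^K,y)$. Put $\bar z=\frac1K\sum_lz^l$. By~\eqref{eq:decomposition}, $\LL(f_N)-\log(N\kappa)$ converges to
\[
J(\tilde\rho)=U(\nu)-\beta(1-\eps_\infty)^2\,\E\|\bar z\|^2-\beta\eps_\infty Q(M).
\]
Let $\tilde\rho'$ be any law of such tuples with $y\sim p$, and let $0<t<\min\{1,r^2/4\}$. Select each image independently with probability $t$, and redraw its tuple from $\tilde\rho'(\cdot\mid y_i)$. By the law of large numbers, there are realizations in which the selected fraction tends to $t$ and the empirical law tends to $(1-t)\tilde\rho+t\tilde\rho'$. Their squared distance from $f_N$ is at most $4t+o(1)<r^2$. Hence
\begin{equation}\label{eq:mix}
J\big((1-t)\tilde\rho+t\tilde\rho'\big)\ge J(\tilde\rho).
\end{equation}
Differentiating at $t=0$ shows that, among laws with $y\sim p$, $\tilde\rho$ minimizes the expectation of
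\[
\frac1K\sum_l\Psi_y(z^l)-\beta(1-\eps_\infty)^2\|\bar z\|^2 .
\]
For fixed $y$, this expression is minimal exactly when all $z^l$ equal one minimizer of $\Psi_y$. This proves (i).

By (i) and Lemma~\ref{lem:uniform}, $\Psi_y(z)\le\int\Psi_y\,d\sigma=\int\psi_\nu\,d\sigma\le1$ almost surely. With $\|v_y\|\le2$, this gives the first claim of (ii). Integrating it against $\nu$ and applying Lemma~\ref{lem:uniform} gives the others.
\end{proof}

When $\eps_\infty=0$, the functional $J$ does not see the labels. The next lemma recovers the term of order $\eps_N$.

\begin{lemma}\label{lem:permute}
Let $\eps_\infty=0$. Let $(z,y,z')$ satisfy $(z,y)\sim\rho$, $z'\sim\sigma$ and $\E\|z-z'\|^2<r^2$. There are row permutations $Z'$ of $Z$ such that the empirical law of $(\bar z_i,y_i,\bar z_i')$ converges to the law of $(z,y,z')$, and
\[
\limsup_N\big[\langle Z',WZ'\rangle_N-\langle Z,WZ\rangle_N\big]\le0 .
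\]
In a block model, the law of $(z',y)$ therefore satisfies $Q(M')\le Q(M)$.
\end{lemma}

\begin{proof}
Suppose that two sequences of $N$-point lists in a compact metric space have the same limiting empirical law. Their Wasserstein distance tends to zero, so by Birkhoff's theorem they can be matched by permutations at vanishing average distance.

Choose $N$ triples whose empirical law tends to that of $(z,y,z')$. By Lemma~\ref{lem:first}, the empirical law of $(\bar z_i,y_i)$ tends to $\rho$, and that of $\bar z_i$ tends to $\sigma$. Match the first two coordinates of the triples to the pairs $(\bar z_i,y_i)$. Separately, match their third coordinates to the points $\bar z_j$. Composing the matchings gives a permutation $\tau$ such that $\bar z_i'=\bar z_{\tau(i)}$ has the required limit.

Define $f'(x_i^l)=f_N(x_{\tau(i)}^l)$. Since $\|Z\|_N\to1$, its squared distance from $f_N$ tends to $\E\|z-z'\|^2<r^2$. Also $H(f')=H(f_N)$. Local optimality and~\eqref{eq:decomposition} give
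\[
-o(\eps_N)\le\LL(f')-\LL(f_N)=-2\beta\eps_N\big[\langle Z',WZ'\rangle_N-\langle Z,WZ\rangle_N+o(1)\big].
\]
Divide by $\eps_N>0$.
\end{proof}

\section{Proof of Thm.~\ref{thm:nn}}

\thmNN*

\begin{proof}
Lemma~\ref{lem:first} gives $z\sim\sigma$. We will give up the sign of one coordinate and use it to separate labels that are mixed.

{\bf The value of one coordinate.\enspace} Put $\lambda=\max\{0,-\lambda_N\}$ and $T=(W+\lambda I)/(1+\lambda)$, so that $0\preceq T\preceq I$. Lemma~\ref{lem:permute} also holds for $T$, because permutations preserve $\|Z\|_N$.

For $\chi\in\{\pm1\}^C$, let $x_\chi=(\chi_{y_i})_{i\le N}$. Along a subsequence, the limits
\[
\Gamma=\lim Z^\top TZ/N,\qquad\alpha_\chi=\lim\langle x_\chi,(I-T)x_\chi\rangle_N
\]
exist for all $\chi$. The mean of the rows of $Z$ tends to zero, and $Z^\top Z/N\to I/d$. Ky Fan's maximum principle on $\one^\perp$ therefore gives $\tr\Gamma\le\Lambda$. Moreover,
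\[
\langle x_\chi,(I-T)x_\chi\rangle_N=\frac1N\sum_{i,j}T_{ij}(1-\chi_{y_i}\chi_{y_j}),
\]
so $\E_\chi\alpha_\chi\le\alpha$ for uniformly random $\chi$.

{\bf Reassigning its sign.\enspace} Fix $\chi$ and a unit vector $e$. Let $y'$ be a conditionally independent copy of $y$ given $z$. Set $S=\chi_y$ if $\chi_y\ne\chi_{y'}$, and otherwise let $S$ be an independent fair sign. Since $y$ and $y'$ are exchangeable given $z$, the sign $S$ is fair given $z$. Hence
\[
z'=z-\langle z,e\rangle e+S\,|\langle z,e\rangle|\,e
\]
has law $\sigma$, and $\E\|z-z'\|^2=2/d<r^2$.

Take $Z'$ from Lemma~\ref{lem:permute} and put $u=Z'e$. The part of $Z'-Z$ orthogonal to $e$ tends to zero in $\|\cdot\|_N$. The lemma thus gives $\limsup\langle u,Tu\rangle_N\le e^\top\Gamma e$. Also $\|u\|_N^2\to1/d$. Using $(I-T^{1/2})^2\preceq I-T$ and $\|x_\chi\|_N=1$, we have
\[
\begin{aligned}
\langle u,x_\chi\rangle_N&=\langle T^{1/2}u,x_\chi\rangle_N+\langle u,(I-T^{1/2})x_\chi\rangle_N\\
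&\le\langle u,Tu\rangle_N^{1/2}+\|u\|_N\,\langle x_\chi,(I-T)x_\chi\rangle_N^{1/2}.
\end{aligned}
\]
The left side tends to $\E[\chi_y\langle z',e\rangle]$. By the definition of $S$, we obtain
\[
\E\big[|\langle z,e\rangle|\,\one\{\chi_y\ne\chi_{y'}\}\big]\le\sqrt{e^\top\Gamma e}+\sqrt{\alpha_\chi/d}.
\]
Now average over $e\sim\sigma$ and over $\chi$. Since $\E_e|\langle z,e\rangle|=\sqrt{2/\pi}/r_d\ge\sqrt{2/(\pi d)}$, Jensen's inequality gives
\[
\frac12\,\mathrm{err}^{\mathrm{NN}}(\rho)\sqrt{\frac2{\pi d}}\le\sqrt{\frac\Lambda d}+\sqrt{\frac\alpha d}.\qedhere
\]
\end{proof}

\section{Proof of Thm.~\ref{thm:linear}}\label{app:linear}

\thmLinear*

\begin{proof}
For every $\rho'$ with the same two marginals as $\rho$, and all small $t>0$,
\begin{equation}\label{eq:localQ}
Q\big((1-t)M+tM'\big)\le Q(M).
\end{equation}
If $\eps_\infty>0$, this is~\eqref{eq:mix} applied to tuples with equal entries. If $\eps_\infty=0$, apply Lemma~\ref{lem:permute} with $z'=z$ with probability $1-t$, and $z'\sim\rho'(\cdot\mid y)$ otherwise.

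{\bf Equal weights force a point mass.\enspace} Suppose that $v_c=v_{c'}$ with $c\ne c'$, and that the union of these two classes is not a point mass. Choose $e$ such that $\langle z,e\rangle$ is not constant on this union. Relabel the union by giving label $c$ to the portion of mass $p_c$ with the largest values of $\langle z,e\rangle$, splitting atoms if necessary. Alternatively, use the smallest values.

The two relabelings have different $m_c$, so one of them has $M'\ne M$. It preserves both marginals and the sum $m_c+m_{c'}$. Hence $\tr((M'-M)^\top BM)=0$, and
\[
Q\big((1-t)M+tM'\big)=Q(M)+t^2Q(M'-M)>Q(M).
\]
This contradicts~\eqref{eq:localQ}.

{\bf The case $\eps_\infty=0$.\enspace} Here $\nu=\sigma$ has no atoms, so the $v_c$ are distinct. Differentiating~\eqref{eq:localQ} at zero shows that $\rho$ maximizes $\E\langle v_y,z\rangle$ among couplings of $\sigma$ and $p$. By Kantorovich duality, there are $b_c$ such that every maximizing coupling satisfies $y\in\arg\max_c(\langle v_c,z\rangle+b_c)$ almost surely. Ties lie in finitely many hyperplanes, which are $\sigma$-null. This proves~\eqref{eq:separate}. It also shows that $\rho$ is the only maximizing coupling.

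{\bf The case $\eps_\infty>0$.\enspace} Define the affine scores $s_c(z)=2\beta\eps_\infty\langle v_c,z\rangle+\min\Psi_c$. Then $s_c\le\psi_\nu$ on the sphere. By Lemma~\ref{lem:first}, class $c$ is supported on $T_c=\{s_c=\psi_\nu\}$. If the sets $T_c$ are disjoint, these scores give~\eqref{eq:separate}.

Suppose instead that $z_0\in T_c\cap T_{c'}$. The smooth nonnegative functions $\psi_\nu-s_c$ and $\psi_\nu-s_{c'}$ vanish at $z_0$, and so do their tangential gradients. Therefore
\[
s_c(z)-s_{c'}(z)=\gamma\,(\langle z,z_0\rangle-1)
\]
for some $\gamma\in\R$. If $\gamma>0$, then $s_c<s_{c'}\le\psi_\nu$ away from $z_0$, so class $c$ is a point mass. The case $\gamma<0$ is symmetric. If $\gamma=0$, then $v_c=v_{c'}$, and both classes are point masses by the first step. So~\eqref{eq:separate} holds whenever no class is a point mass.

{\bf Excluding point masses.\enspace} The probability measures with an atom of mass at least $p_{\min}$ form a weakly compact set. By Lemma~\ref{lem:uniform}, $U$ has a positive minimum $U_0$ on it. Define
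\[
\eps_0=\frac1{4\beta}\max\Big\{U_0,\ \beta-\frac{\beta^2}{2d}-\log\frac1{p_{\min}}\Big\}.
\]
Suppose that a class is a point mass at $z_0$. Lemma~\ref{lem:first}(ii) gives $U_0\le4\beta\eps_\infty$. With $q=p_{\min}e^\beta/\kappa$, it also gives
\[
1+4\beta\eps_\infty\ge\psi_\nu(z_0)\ge\log h_\nu(z_0)+\frac q{h_\nu(z_0)}\ge1+\log q .
\]
Since $\kappa\le e^{\beta^2/(2d)}$, these two bounds imply $\eps_\infty\ge\eps_0$.

{\bf Remaining claims.\enspace} The event in~\eqref{eq:separate} is open, so its empirical probability tends to one along the subsequence that defines $\rho$. Every subsequence has a further convergent subsequence. Hence the best linear-probe error tends to zero along the full sequence. If $A=A_\theta$, then $A\diag(p)A=A_{\theta^2}$. So $v_c=\gamma'\mu_c+v$ with $\gamma'>0$ and $v$ independent of $c$, and we may replace $v_c$ by $\mu_c$ after rescaling the offsets.
\end{proof}

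\section{Proof of Thm.~\ref{thm:simplex}}\label{app:simplex}

Call $V\in\R^{C\times d}$ {\em centered} if its rows $v_c$ sum to zero. Define
\[
\Phi(V)=\max_{z\sim\sigma,\ y\sim p}\E\langle v_y,z\rangle
=\min_{b\in\R^C}\Big\{\int\max_c\big(\langle v_c,z\rangle+b_c\big)\,d\sigma-\langle p,b\rangle\Big\},
\]
where the maximum is over couplings. By rotation invariance, $\Phi(V)$ depends only on $VV^\top$. We use the following consequences of~\cite[Thms.~3.1 and~3.8]{bubbleA}. Part (b) is the equal-volume case of the first-moment inequality, which is also proved in~\cite{bubbleB}.

\begin{fact}\label{fact:bubble}
Let $d\ge3$ and $2\le C\le d+1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For centered $V$, the value $\Phi(V)$ is a concave function of the Gram matrix $VV^\top$.
\item Among measurable partitions of $\Sp$ into sets $\Omega_1,\dots,\Omega_C$ of measure $1/C$, the sum $\sum_c\|\int_{\Omega_c}z\,d\sigma\|^2$ is maximized exactly by the Voronoi partitions of centered regular simplices, up to null sets.
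\end{enumerate}
\end{fact}

\thmSimplex*

\begin{proof}
{\bf Augmentation collapse.\enspace} The quantity in Part 1 equals $2(1-\|Z\|_N^2)$, which tends to zero by Lemma~\ref{lem:first}.

{\bf Supervised optimality.\enspace} Here $B=2A$, so we must show that $\rho$ maximizes $Q$. For global minimizers this is Lemma~\ref{lem:permute} with $r>2$. Fact~\ref{fact:bubble}(a) is needed only for smaller $r$.

Let $P=I-\one\one^\top/C$, and let $\bar B$ be $PBP$ regarded as a positive definite operator on $\one^\perp$. Every coupling of $\sigma$ and $p$ has a centered moment matrix $M'$. For centered $V'$,
\begin{equation}\label{eq:dual}
Q(M')\ge2\tr(V'^\top M')-\tr(V'^\top\bar B^{-1}V'),
\end{equation}
with equality at $V'=\bar BM'$. Define $F(V')=2\Phi(V')-\tr(V'^\top\bar B^{-1}V')$. Then the maximum of $F$ over centered matrices equals the maximum of $Q$ over couplings.

Let $V=\bar BM$. Its rows differ from those of $BM$ by a common vector. By Appendix~\ref{app:linear}, $\rho$ is the unique coupling attaining $\Phi(V)$. In particular, $F(V)=Q(M)$.

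Let $V'\to V$, and let $\rho'$ attain $\Phi(V')$. Compactness and uniqueness imply that $\rho'\to\rho$ weakly. For $V'$ near $V$, we can thus couple the two laws with equal labels and $\E\|z-z'\|^2<r^2$. By~\eqref{eq:dual} and Lemma~\ref{lem:permute},
\[
F(V')\le Q(M')\le Q(M)=F(V).
\]
So $V$ is a local maximum of $F$.

Since $d\ge C-1$, the singular value decomposition gives $V=S^{1/2}O$, with $S=VV^\top$ and $OO^\top=P$. On the convex set $\{S'\succeq0:S'\one=0\}$, the map $S'\mapsto S'^{1/2}O$ is continuous and produces a centered matrix with Gram matrix $S'$. Hence $S$ is a local maximum of $F$ regarded as a function of the Gram matrix. That function is concave, by Fact~\ref{fact:bubble}(a) and the linearity of its second term. So the maximum is global, and $\rho$ maximizes $Q$.

For $A=A_\theta$ and $z\sim\sigma$, we have
\[
\tr(M^\top AM)=\theta\sum_cp_c\|\mu_c\|^2=\theta\big(1-\E\|z-\mu_y\|^2\big).
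\]

{\bf Simplex structure.\enspace} For balanced classes, Part 2 says that $\rho$ maximizes $\sum_c\|m_c\|^2$. By Thm.~\ref{thm:linear}, $\rho$ is given by a partition of the sphere. Fact~\ref{fact:bubble}(b) identifies it as the simplex law. Its class means are a common positive multiple of the $w_c$ (Appendix~\ref{app:geometry}), so the nearest class center gives the label almost surely, without ties. Along each convergent subsequence the empirical class means converge to these means. The empirical error therefore tends to zero.
\end{proof}

\section{Proof of Prop.~\ref{prop:geometry}}\label{app:geometry}

\propGeometry*

\begin{proof}
Write a standard Gaussian vector in $\R^d$ as $g=Rz$, with $R$ independent of $z\sim\sigma$. Add one independent $\mathcal N(0,1/C)$ variable to all the scores $\langle w_c,g\rangle$. This gives independent standard Gaussians $G_c$, and $y=\arg\max_cG_c$.

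{\bf Variances.\enspace} By symmetry, $\E[g\mid y=c]$ is a multiple of $w_c$. Its inner product with $w_c$ is $a$, so it equals $\bar aw_c$. Hence $\mu_c=\bar aw_c/r_d$ and $\|\mu_1-\mu_2\|^2=2\bar a^2/r_d^2$. Together with $\E[\|z-\mu_1\|^2\mid y=1]=1-\|\mu_1\|^2$, this gives $V_f$.

Gaussian integration by parts gives $\E[G_*\sum_jG_j]=1$. Therefore
\[
(C-1)\,\E[(G_1-G_2)^2\mid y=1]=\E\sum_j(G_*-G_j)^2=C\,\E G_*^2+C-2 .
\]
Let $u=(w_1-w_2)/\sqrt2$. Given $y=1$, the variable $\langle z,u\rangle$ has mean $\|\mu_1-\mu_2\|/2$ and second moment $\E[(G_1-G_2)^2\mid y=1]/(2d)$. This gives $\tilde V_f$.

As $C\to\infty$, it is classical that $a^2\sim2\log C$ and $\Var G_*\to0$. Also $\bar a^2=a^2+o(1)$ and $r_d^2/d=1-O(1/C)$. Substitution gives $V_f\sim d/(2a^2)$ and $\tilde V_f\sim1/(4a^2)$.

{\bf Few classes compete with the true one.\enspace} Put $\Delta_j=G_*-G_j$ and let $t\ge0$. Shifting $G_j$ by $t$ gives $\Pr(\Delta_j\le t)=\E[e^{tG_j-t^2/2}\one\{y=j\}]$. Sum over $j$ and apply Gaussian concentration to the $1$-Lipschitz function $G_*$:
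\begin{equation}\label{eq:competitors}
\E\,\#\{j\ne y:\Delta_j\le t\}=\E e^{tG_*-t^2/2}-1\le e^{at}-1 .
\end{equation}

{\bf Few-shot error.\enspace} Given $y=c$, the vector $g$ is a Gaussian restricted to a convex set. By the Brascamp--Lieb inequality~\cite{bl}, every exponential tilt of this law has covariance at most $I$. Thus
\[
\E[e^{\langle\xi,g-r_d\mu_c\rangle}\mid y=c]\le e^{\|\xi\|^2/2}\quad\text{for all }\xi\in\R^d .
\]
Since $r_dz=\E[g\mid z]$, the same bound holds with $r_dz$ in place of $g$. For a fixed test point, Chernoff's bound shows that class $j$ ties or beats $y$ with probability at most $\exp(-m\bar a^2\langle w_y-w_j,z\rangle^2/4)$.

We have $\langle w_y-w_j,z\rangle=\Delta_j/R$. The event $R^2\le2d$ is independent of $z$ and has probability at least $1/2$. The expected error is therefore at most
\[
2\,\E\sum_{j\ne y}\exp\Big(-\frac{m\bar a^2\Delta_j^2}{8d}\Big).
\]
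Put $q=2\sqrt{d/m}$, and take an independent $T\ge0$ with $\Pr(T\ge t)=e^{-t^2/2}$. Each summand is the conditional probability that $\Delta_j\le qT/\bar a$. By~\eqref{eq:competitors} and $a\le\bar a$, the error is at most
\[
2\,(\E e^{qT}-1)=2q\int_0^\infty e^{qt-t^2/2}\,dt\le2q\,e^{q^2/2}\big(\sqrt{\pi/2}+q\big).
\]
For $q\le2/7$ this is at most $7q/2=7\sqrt{d/m}$. For $q>2/7$ the claimed bound exceeds one.
\end{proof}

\section{Proof of Thm.~\ref{thm:decay}}

\thmDecay*

\begin{proof}
Let $X$ be the $NK\times D$ matrix of training views, and let $\Xi$ be its noise part. Let $\Pi_{\mathrm{im}}$ and $\Pi_{\mathrm{cl}}$ be the orthogonal projections of $\R^{NK}$ onto vectors that are constant on images and on classes, respectively.

Since $N/D\to0$, the standard singular-value bounds for Gaussian matrices give $\|\Xi\Xi^\top-I-K\Pi_{\mathrm{im}}\|_{\mathrm{op}}\to0$ in probability. Also $\E\|\Xi u_c\|^2=2NK/D\to0$. It suffices to argue along subsequences on which these limits hold almost surely. With $\ell=s^2K/C$, we then have
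\[
\|XX^\top-G_0\|_{\mathrm{op}}\to0,\qquad G_0=I+K\Pi_{\mathrm{im}}+\ell\,\Pi_{\mathrm{cl}} .
\]

{\bf Training embeddings.\enspace} For large $N$, the matrix $XX^\top$ is invertible, so every $E\in\R^{NK\times d}$ with unit rows is realizable as the matrix of embeddings. An optimal $\Theta$ is the minimum-norm interpolant $E^\top(XX^\top)^{-1}X$. Inverting $G_0$ on its three eigenspaces gives, uniformly in $E$,
\[
\frac{\|\Theta\|_F^2}{NK}=1-\frac K{1+K}\|Z\|_N^2-\Big(\frac1{1+K}-\frac1{1+K+\ell}\Big)C\|M_f\|_F^2+o(1).
\]
Up to a constant, the objective is therefore $H'(f)-\omega_N[\gamma\|M_f\|_F^2+o(1)]$ with $\gamma>0$. Here $H'$ is invariant under permutations of the images and equals $U(\nu_f)-\beta\|Z\|_N^2+o(1)$.

These are the only properties of the objective used in Appendices~\ref{app:conditions}, \ref{app:linear} and~\ref{app:simplex} when $\eps_\infty=0$, with $\omega_N$ in place of $\eps_N$ and $A=CI$. So every limit law is the simplex law. The empirical class means $\mu_c^N$ satisfy
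\[
\langle\mu_c^N,\mu_{c'}^N\rangle\to(\bar a/r_d)^2\big(\one\{c=c'\}-1/C\big).
\]

{\bf Test embeddings.\enspace} A fresh view is $x=su_c/\sqrt N+\xi$, where $\xi\sim\mathcal N(0,2I/D)$ is independent of $\Theta$. We have $\E_\xi\|\Theta\xi\|^2=2\|\Theta\|_F^2/D=O(N/D)\to0$.

Let $\one_c$ be the indicator vector of the training views of class $c$. Using $\|E\|_{\mathrm{op}}\le\sqrt{NK}$ and $G_0\one_c=(1+K+\ell)\one_c$, we get
\[
\frac s{\sqrt N}\,\Theta u_c=E^\top(XX^\top)^{-1}\Big(\frac{s^2}N\one_c+\frac s{\sqrt N}\,\Xi u_c\Big)=\frac\ell{1+K+\ell}\,\mu_c^N+o(1).
\]
The cosine similarities of the test embeddings therefore have the same limits as those of the class means, namely $1$ and $-1/(C-1)$.
\end{proof}

\end{document}
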